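# Separating Faulty Teachers on Classes Closed under Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman and Shah (2009) separated perfect, incomplete and noisy membership oracles. Their classes become unlearnable, even with a perfect oracle, once a single variable is fixed. For classes closed under projection, Bisht, Bshouty and Khoury (2008) proved that adversarial faults at polynomially many points are harmless. We show that random faults are not.

Assuming only that one-way functions exist, we construct two classes closed under projections and embeddings. The first is exactly learnable from equivalence and incomplete membership queries at every omission rate, but is not weakly PAC learnable with noisy membership queries. This also answers the question of Feldman and Shah whether their noisy parity assumption can be replaced by a general one. The second class separates perfect from incomplete queries at any prescribed inverse polynomial omission rate. Both lower bounds use a non-uniform distribution. Under the same assumption we obtain the second separation over the uniform distribution, for a projection-closed class whose concepts have size superpolynomial in the number of variables.

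*Key words:* exact learning, PAC, membership query, persistent noise, projection-closed class.

## 1 Introduction

A learner who asks membership queries (MQs) depends on a teacher who may fail. The *incomplete* oracle of Angluin and Slonim [3] withholds the label of each point with probability $p$. The *noisy* oracle of Goldman, Kearns and Schapire [11] flips each label with probability $\eta$. In both cases the faults persist when a query is repeated. Bshouty and Eiron [8] asked whether incomplete queries are as strong as perfect ones, and Simon [16] gave a negative answer for proper learning. Feldman and Shah [9] separated all three oracles for unrestricted hypotheses. They used one-way functions to separate perfect from incomplete queries, and the hardness of noisy parity to separate incomplete from noisy queries. They asked whether the latter assumption can be made more general.

The classes in [9] consist of a hard function together with a key stored in one corner of the cube. Fixing one variable deletes the key and leaves the hard function. The familiar classes of query learning, such as monotone DNF, decision trees and sparse polynomials, behave differently. They are *closed under projection*: fixing a variable gives another member of the class.

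This property is known to protect against faults. Angluin, Krikis, Sloan and Turán [2] studied omissions and errors at adversarially chosen points, allowing the learner time polynomial in their number. Bisht, Bshouty and Khoury [5] proved that every projection-closed class that is efficiently learnable from equivalence and perfect membership queries remains so in these models (see also [4]). A separation for such classes therefore cannot rest on a few crucial points, and one might expect it to disappear. We show that both separations survive.

**Theorem 1.1** *If one-way functions exist, there is a class $\mathcal C$, closed under projections and embeddings, with the following properties.*

1. *For every $p<1$, $\mathcal C$ is efficiently exactly learnable from equivalence queries and incomplete MQs of rate $p$, with polynomial dependence on $1/(1-p)$.*
2. *$\mathcal C$ is not efficiently weakly PAC learnable with noisy MQs of any rate $n^{-1/4}\le\eta\le 1/2-1/\mathrm{poly}(n)$, where $n$ is the number of variables.*

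**Theorem 1.2** *If one-way functions exist, then for every polynomial $r\ge2$ there is a class, closed under projections and embeddings, that is efficiently exactly learnable from equivalence and perfect membership queries, but is not efficiently weakly PAC learnable with incomplete MQs of rate $1/r(n)$.*

Exact learning implies PAC learning with the same membership oracle [1], so each theorem gives a separation in both models. The hard targets are polynomial-size circuits. The hard distribution is efficiently samplable but, unlike in [9], it is not uniform. For the second separation, a different construction restores the uniform distribution.

**Theorem 1.3** *If one-way functions exist, there is a projection-closed class that is efficiently exactly learnable from equivalence and perfect membership queries, but is not efficiently weakly learnable over the uniform distribution with incomplete MQs of rate $1/r(n)$, for any polynomial $r\ge2$. Its hard concepts have size $2^{\epsilon n}$ for arbitrarily small constants $\epsilon>0$.*

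The difficulty is that every subcube must be learnable on its own, by a learner who is not told which subcube it is. For the first two theorems we place pseudorandom values on the words of a linear code. The concept discloses its key at points that encode a correct *claim* about many of these values. We arrange that any subcube on which counterexamples keep coming has almost all of its variables free. The learner can then identify the subcube, and it has room to write a claim there. The points that encode correct claims also form a complicated set, which a projection might isolate. We therefore encode claims so that a counterexample from this set leads to the key by itself.

For Theorem 1.3 we cut the cube into bands by Hamming weight and store the key of each band throughout the band below it. In any subcube, the bands whose keys are out of reach are small enough to memorize.

Several ingredients come from earlier work. Releasing a secret to whoever exhibits a good enough view of a random string is the idea behind the wiretap codes of Ishai, Korb, Lou and Sahai [14]. Here the concept takes the place of their obfuscated program. Hiding a bit in a long XOR is from [16, 9]. Chained pseudorandom secrets appear in the learning separations of Blum [6] and Fischlin [10]. Our contribution is to make such mechanisms survive all projections. We have not tried to reduce the degrees of the polynomials, which are large.

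### 1.1 Organization

Section 2 gives the definitions. Section 3 presents the main construction and proves Theorem 1.1. Section 4 proves Theorems 1.2 and 1.3.

## 2 Preliminaries

### 2.1 Learning Models

Concepts are Boolean functions with descriptions that can be evaluated in polynomial time. The size of a concept is the length of its shortest description. A learner receives the number $N$ of variables, an upper bound $s$ on the size of the target, and a confidence parameter $\delta$. Its hypotheses are circuits.

An equivalence query (EQ) returns YES or a point at which the hypothesis is wrong. An exact learner must obtain YES with probability at least $1-\delta$. A weak PAC learner receives correctly labeled examples from an arbitrary distribution. With probability at least $1-\delta$, it must reach accuracy $1/2+1/\mathrm{poly}(N,s)$. Efficient learners run in time polynomial in $N$, $s$ and $1/\delta$.

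### 2.2 Faulty Membership Oracles

The oracle $\mathrm{IMQ}^p$ marks each point as unanswered independently with probability $p$, once and for all, and gives the correct label elsewhere. The oracle $\mathrm{NMQ}^\eta$ flips each label independently with probability $\eta$, once and for all. Running times may also depend polynomially on $\tau=1/(1-p)$ and on $1/(1-2\eta)$, respectively. Rates are known to the learner and computable in polynomial time. Our upper bounds hold even if counterexamples are chosen with knowledge of all unanswered points.

### 2.3 Closure and Pseudorandomness

A *substitution* $\rho:\{0,1\}^N\to\{0,1\}^n$ consists of a set $F$ of *free* coordinates, an injection $\pi:F\to[N]$, and a constant for each remaining coordinate. The point $\rho(u)$ has $u_{\pi(i)}$ in coordinate $i\in F$ and the given constants elsewhere. The image of $\rho$ is a subcube, which we denote by $Q$. We write $A$ for the number of coordinates fixed to 1, and $|x|$ for Hamming weight.

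A class is *closed under projections and embeddings* (cf. [7]) if it contains $c\circ\rho$ for every member $c$ and every substitution $\rho$. Thus variables may be fixed or renamed, and irrelevant ones may be added or deleted. The class is *projection-closed* if this holds whenever $N=n$ and $\pi$ is the identity. In our classes projections do not increase size.

We use the following consequence of [13, 12]. If one-way functions exist, there is a polynomial-time computable family $\varphi_z:\{0,1\}^\kappa\to\{0,1\}$, $z\in\{0,1\}^\kappa$, such that no probabilistic $\mathrm{poly}(\kappa)$-time oracle algorithm distinguishes $\varphi_z$, for random $z$, from a random function with non-negligible advantage.

A *flat* is an affine subspace over $\mathrm{GF}(2)$. Throughout, $\kappa$ is a sufficiently large power of two.

## 3 Separation of Incomplete from Noisy MQs for Closed Classes

Fix $\beta=10^{-5}$, $\gamma=10^{-3}$ and $K=10^4$. Let $\ell=2\kappa^4$, and let $q$ be the least power of 3 with $q\ge\ell/\beta$. Put $P=q^2$ and $n=3P$, so that $n=\Theta(\kappa^8)$. We need two standard codes.

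**Lemma 3.1** *There are polynomial-time computable maps $E:\{0,1\}^\ell\to\mathbb Z_3^P$ and $B:\{0,1\}^\kappa\to\{0,1\}^n$ such that:*

1. *the encodings under $E$ of distinct strings agree in at most $(1/3+\beta)P$ places, and $E$ is decodable from $\gamma P$ errors in polynomial time;*
2. *$B$ is linear over $\mathrm{GF}(2)$, and the encodings under $B$ of distinct strings agree in at most $(1/2+\beta)n$ places.*

**Proof:** View $w$ as a polynomial of degree less than $\ell$ with coefficients in $\{0,1\}$. Let $E(w)$ list $\mathrm{Tr}(\lambda w(\alpha))$ for all $\alpha,\lambda\in\mathrm{GF}(q)$. Distinct polynomials agree at fewer than $\beta q$ values of $\alpha$. At every other $\alpha$, the traces agree for one third of the $\lambda$.

To decode, find the nearest inner codeword for each $\alpha$. A wrong result requires at least $q/3$ errors, so at most $3\gamma q$ results are wrong. Reed–Solomon decoding corrects them.

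For $B$, use the same construction over a field of characteristic two and size between $2\kappa/\beta$ and $4\kappa/\beta$. Repeat the word as often as it fits and pad with zeros. For large $\kappa$ the padding has length at most $\beta n/2$. □

**Symbols and claims.** Divide the $n$ variables into $P$ groups of three. A group with bits $(a_0,a_1,a_2)$ *carries the symbol* $j\in\mathbb Z_3$ if $a_j=1$ and $a_{j+1}=0$. Every triple other than $000$ and $111$ carries exactly one symbol. The remaining bit $a_{j+2}$ is *spare*, in that flipping it preserves the symbol.

We call strings $w\in\{0,1\}^\ell$ *claims*. A point $x$ is *near* $w$ if all but at most $\gamma P$ of its groups carry the corresponding symbol of $E(w)$. By Lemma 3.1, a point is near at most one claim, which can be found in polynomial time.

**Special points.** The points $B(y)$ are *special*. Identify $\{0,1\}^\kappa$ with $\mathrm{GF}(2^{\kappa/2})^2$, and let
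$$T=\{(a,a^3):a\in \mathrm{GF}(2^{\kappa/2})\}.$$
The hard distribution will be uniform on $B(T)$.

In characteristic two, $a^3+b^3+c^3+(a+b+c)^3=(a+b)(b+c)(c+a)$. Hence $T$ contains no two-dimensional flat. Partitioning a larger flat into two-dimensional ones shows that

$$\text{at least a quarter of every flat of dimension at least 2 lies outside } T. \tag{1}$$

**Valid claims.** Let $k=\kappa^3$. A claim is *valid* for a function $\varphi$ if it is a zero-padded list of pairs $(y_1,b_1),\dots,(y_k,b_k)$ in which the $y_i$ are distinct, lie outside $T$, and satisfy $\varphi(y_i)=b_i$.

**The locator.** Number the variables $0,\dots,n-1$ and put $n'=n/27$. Let $G_0,\dots,G_{27}$ be disjoint intervals of $\lfloor n/28\rfloor$ variables each. Let $\chi_i(x)$ be the parity of $x$ on $G_i$. For $0\le j<n'$ define
$$L_j(x)=\bigoplus_{i=0}^{26}x_{in'+j}\,\chi_i(x).$$
These functions will let the learner recover an unknown substitution.

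**The class.** Write $|x|=4m+e$ with $0\le e\le3$. For $z=z_0\cdots z_{\kappa-1}$, define $c_z(x)$ by the first case that applies:
$$
c_z(x)=\begin{cases}
\varphi_z(y)&\text{if } x=B(y),\\
e&\text{if } e\in\{0,1\},\\
L_{m\bmod n'}(x)&\text{if } e=2,\\
z_{m\bmod\kappa}&\text{if } x\text{ is near a claim valid for }\varphi_z,\\
0&\text{otherwise.}
\end{cases}\tag{2}
$$
Let $\mathcal C$ consist of all functions $c_z\circ\rho$. A description lists $z$ and the $n$ entries of $\rho$ in fields of fixed width, so its length is at least $n$. Evaluation takes polynomial time. Substitutions compose, so $\mathcal C$ is closed under projections and embeddings.

Call a group *touched* if $\rho$ fixes one of its variables, and let $t$ be the fraction of touched groups. The next lemma is a second-moment argument of the kind used for the Johnson bound.

**Lemma 3.2**

1. *If $Q$ contains points near $K$ distinct claims, then $t\le0.01$.*
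2. *If $Q$ contains $K$ special points, then $t\le\gamma$.*

**Proof:** For the first part, choose two of the $K$ claims independently and choose a group, all uniformly. The two codewords agree at that group with probability at most $1/3+\beta+1/K$.

At any fixed group they agree with probability at least $1/3$. If all three symbols occur at a group among the points of $Q$, then each of its bits takes both values, and the group is untouched. So at a touched group $\alpha$ some symbol never occurs in $Q$. Let $f_\alpha$ be the fraction of the $K$ codewords having that symbol at $\alpha$. The agreement probability at $\alpha$ is at least $(1-f_\alpha)^2/2\ge1/2-f_\alpha$.

Nearness gives $\sum_\alpha f_\alpha\le\gamma P$, where the sum is over touched groups. Therefore
$$\frac13+\frac t6-\gamma\le\frac13+\beta+\frac1K,$$
and $t\le6(\gamma+\beta+1/K)<0.01$.

For the second part, let $f$ be the fraction of fixed variables. Two random choices among the $K$ special points always agree at a fixed variable, and they agree at any other variable with probability at least $1/2$. Thus $1/2+f/2\le1/2+\beta+1/K$. It follows that $t\le3f\le6(\beta+1/K)<\gamma$. □

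We next show that the rest of the concept is easy to predict without knowing $\rho$. Given $V=\pi(F)$, we identify $Q$ with $\{0,1\}^V$ through $\rho$.

**Lemma 3.3** *There are an on-line prediction algorithm $\mathcal M$ and a polynomial $\mu=\mu(n)$ as follows. Given only $\kappa$, $V$ and $A$, the algorithm runs in polynomial time on every labeled sequence. It makes at most $\mu$ mistakes on any sequence of non-special points of $Q$, labeled by $c_z$, for which fewer than $K$ valid claims have a point of the sequence near them.*

**Proof:** The weight of the point corresponding to $u\in\{0,1\}^V$ is $A+|u|$. So $\mathcal M$ can treat each weight separately. At weights congruent to 0 or 1 modulo 4, the label is known.

At a weight congruent to 2, the label is a quadratic polynomial in $u$ over $\mathrm{GF}(2)$. Predict with a quadratic polynomial consistent with the earlier mistakes, or with 0 if there is none. Each mistake adds a linearly independent equation, so there are at most $(n+1)^2$ mistakes.

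At a weight congruent to 3, run the Perceptron algorithm on the monomials in $u$ of degree at most $2K$. Let $W$ be the set of valid claims in the statement. The number $a_w(x)$ of groups of $x$ that agree with $E(w)$ is a sum of $P$ terms of the form $x_i(1-x_{i'})$. Put
$$g(x)=\prod_{w\in W}\bigl(2\lceil(1-\gamma)P\rceil-1-2a_w(x)\bigr).$$
Every factor is an odd integer, and at most one is negative. Hence $g(x)\le-1$ if $x$ is near a member of $W$, and $g(x)\ge1$ otherwise.

The labels at this weight are therefore all 0 or are given by the sign of $g\circ\rho$. This polynomial has degree at most $2K$, and the absolute values of its coefficients sum to at most $(6P)^K$. The Perceptron bound [15] for margin 1 is the largest squared norm of an example times the squared norm of the separator. Here it is at most $(n+1)^{2K}(6P)^{2K}$. Summing over the weights gives $\mu$. □

**Lemma 3.4** *The class $\mathcal C$ is exactly learnable from EQ and $\mathrm{IMQ}^p$ in time polynomial in $N$, $s$, $\tau$ and $\log(1/\delta)$.*

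**Proof:** Fix a description $c_z\circ\rho$ of the target of length at most $s$, so that $n\le s$. Put
$$\Lambda=256\bigl(s+\ln(2N/\delta)\bigr),\qquad R=\lceil\tau^2\Lambda\rceil .$$
A *list* is a set of $R$ points or of $R$ disjoint pairs of points. It *succeeds* if one of its points, respectively both points of one of its pairs, is answered. A fixed list fails with probability at most $e^{-\Lambda}$. We assume for now that all lists used below succeed. The learner stops at the first YES.

*Step 1: find the relevant variables.* If $2^N\le R^{20}$, learn the target point by point with EQs. Otherwise, query $R$ random edges of the cube in each direction. Let $V$ be the set of directions in which an edge with two different labels is seen.

Every relevant variable has influence at least $2^{-7}$. This is clear if $|F|\le7$. If $|F|\ge8$, we show it for every free variable $i$. Choose seven other free variables and fix the rest arbitrarily. At least two of the resulting 128 edges in direction $i$ have a lower endpoint of weight divisible by 4. At most one of these edges contains a special point, since special points are far apart. The other has labels 0 and 1.

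Since $2^N>R^{20}$, each sample in a relevant direction is a new edge with different labels with probability at least $2^{-8}$. Such an edge is fully answered with probability $\tau^{-2}$. So $V$ is the set of relevant variables except with probability $Ne^{-\Lambda/256}\le\delta/2$.

From now on, hypotheses depend only on $V$, and MQs set the other variables to 0. If $2^{|V|}\le R^{20}$, learn point by point. Otherwise $|F|\ge8$, so $V=\pi(F)$, and moreover $R<2^{n/20}$.

The learner now guesses $\kappa$ and $A$. It also guesses two *helper* variables in each $G_i$, together with their images under $\pi$. There are polynomially many guesses. It runs Steps 2–5 for each of them, abandoning a guess if a step is impossible or exceeds its polynomial time bound.

We analyze one fixed correct guess. If $t\le0.01$, at most $0.01n$ variables are fixed, so each $G_i$ has two free variables, which we take as the helpers. If $t>0.01$, the helpers will not be needed.

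*Step 2: collect counterexamples.* Put $D=\lceil\log_2(4kR)\rceil$ and $J=\max(K,2^D)$. Ask EQs with the hypothesis of $\mathcal M$, corrected at all earlier counterexamples. Pass each counterexample to $\mathcal M$, and restart $\mathcal M$ after every $\mu+1$ of them. (Exceptions are handled in a similar way in [2].) After $J$ such rounds we have a set $X$ of $J(\mu+1)$ distinct points of $Q$. One of the following holds:

(a) $X$ contains points near $K$ distinct valid claims;

(b) $X$ contains $J$ special points.

Indeed, if (a) fails, Lemma 3.3 shows that every round contains a special point. By Lemma 3.2, $t\le0.01$ in both cases, and $t\le\gamma$ in case (b).

*Step 3: recover $\rho$.* Consider a coordinate $in'+j$, with $0\le i\le26$ and $0\le j<n'$. Members of one interval have distinct residues modulo $n'$. So there are helpers $a\in G_i$ and $b\in G_{27}$, neither congruent to $j$.

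Choose a weight $\omega\in[0.2n,0.4n]$ congruent to $4j+2$ modulo $4n'$. No special point has this weight, since nonzero words of $B$ have weight at least $(1/2-\beta)n$. Suppose that $|x|=\omega$, $x_a=0$ and $x_b=1$, and let $x'$ result from exchanging these two bits. Then
$$c_z(x)\oplus c_z(x')=L_j(x)\oplus L_j(x')=x_{in'+j}.\tag{3}$$

The candidates for this coordinate of $\rho(u)$ are $0$, $1$, and $u_v$ for $v\in V\setminus\{\pi(a),\pi(b)\}$. For each two candidates, consider the points $u$ of weight $\omega-A$ with $u_{\pi(a)}=0$ and $u_{\pi(b)}=1$ at which the candidates differ. To obtain such points it suffices to prescribe at most four bits. The remaining bits contain at least $0.18n$ ones and at least $0.18n$ zeros, so there are at least $2^{0.18n}>R$ choices.

Query the first $R$ choices together with their partners. By (3), the true candidate agrees with every answered pair, and every other candidate is refuted. The learner now knows $\rho$.

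*Step 4: read the key.* We describe a procedure that starts from a point $x\in Q$ near a claim $w$. Let $P'$ be the number of untouched groups in which $x$ agrees with $E(w)$. Then $P'\ge0.98P$. Changing the spare bits of these groups keeps the point in $Q$ and near $w$.

For each $0\le j<\kappa$, choose a number in $[P'/4,3P'/4]$ such that having this many ones among these spare bits makes the total weight congruent to $4j+3$ modulo $4\kappa$. There are at least $2^{P'/4}>R+1$ such points. They lie within distance $n/3$ of one another, so at most one is special. Query the first $R$ non-special ones. If $w$ is valid, every answer equals $z_j$.

Run this procedure from every point of $X$ that is near a claim. For each resulting key $z'$, ask the EQ $c_{z'}\circ\rho$. In case (a) this produces YES.

*Step 5: write a valid claim.* In case (b) the learner knows $J\ge2^D$ strings $y$ with $B(y)\in Q$. Their affine hull contains a flat $Y$ of dimension $D$. Since $B$ is linear and $Q$ is a flat, $B(Y)\subseteq Q$.

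By (1), $Y\setminus T$ has at least $kR$ elements. Divide the first $kR$ into $k$ lists and query their images under $B$. One answer from each list gives a valid claim $w$. Write the symbols of $E(w)$ in all untouched groups, and set the other free variables to 0. Since $t\le\gamma$, this point of $Q$ is near $w$. The procedure of Step 4 now recovers $z$, and the next EQ returns YES.

It remains to bound the probability that a list fails. We take a union bound over every list that could arise under the correct guess, whatever the counterexamples are. There are at most $n(n+2)^2$ lists in Step 3 and $\kappa2^n$ in Step 4. There are at most $2^{\kappa(\kappa+1)}$ flats, and hence at most $k2^{\kappa(\kappa+1)}$ lists in Step 5. The total is below $4^n$, and $4^ne^{-\Lambda}\le\delta/2$. □

**Lemma 3.5** *Let $n^{-1/4}\le\eta<1/2$, let $\mathcal D$ be uniform on $B(T)$, and let $\sigma$ be a polynomial. For random $z$, a $\mathrm{poly}(n)$-time algorithm with examples from $\mathcal D$ and access to $\mathrm{NMQ}^\eta(c_z)$ reaches accuracy $1/2+1/\sigma(n)$ with only negligible probability.*

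**Proof:** For any $\varphi:\{0,1\}^\kappa\to\{0,1\}$, define $c^\varphi$ by (2), with $\varphi$ in place of $\varphi_z$ and with the fourth case deleted. Given oracle access to $\varphi$, we can simulate the learner on $c^\varphi$ in polynomial time, including its examples and its persistent noise.

Our distinguisher runs this simulation and accepts if either of the following occurs.

(i) Some MQ is near a claim valid for $\varphi$.

(ii) The final hypothesis has empirical accuracy at least $1/2+1/(2\sigma(n))$ on $\kappa\sigma(n)^2$ fresh examples.

Suppose that $\varphi=\varphi_z$. The simulation coincides with a run on $c_z$ until (i) occurs. By Hoeffding's inequality, the acceptance probability is at least the learner's success probability minus a negligible amount.

Now let $\varphi$ be random. Since $|T|=2^{\kappa/2}$, except with negligible probability the fresh examples are distinct and were neither queried nor seen by the learner. Their labels are then independent fair bits, so (ii) has negligible probability.

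For (i), condition on the learner's coins, the example points, the values of $\varphi$ on $T$, and the entire noisy truth table. This fixes all queries. The bits $\varphi(y)$ for $y\notin T$ remain independent, and each takes either value with probability at most $1-\eta$. Each query is near at most one claim, which is valid with probability at most
$$(1-\eta)^k\le\exp(-\kappa^3n^{-1/4})=e^{-\Omega(\kappa)}.$$
So (i) also has negligible probability. The lemma follows from the pseudorandomness of $\varphi_z$. □

Lemmas 3.4 and 3.5 prove Theorem 1.1.

## 4 Separation of Incomplete from Perfect MQs for Closed Classes

### 4.1 Concepts of Polynomial Size

Only Step 5 of the learner depends on which claims are valid. We now make a claim report the parities of entire flats. A learner with perfect answers can use any flats it finds, whereas an incomplete oracle leaves a gap in every one of them.

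**Proof of Theorem 1.2:** Let $d$ be least with $2^d\ge8\kappa^2r(n)$, so that $d=O(\log\kappa)$. Call a claim valid for $\varphi$ if it describes pairwise disjoint $d$-dimensional flats $Y_1,\dots,Y_\kappa$ and bits $b_1,\dots,b_\kappa$ with
$$b_i=\bigoplus_{y\in Y_i}\varphi(y)\qquad(1\le i\le\kappa).$$
A flat is described by $d+1$ vectors, so a claim fits in $\ell$ bits. Validity is decidable in polynomial time. Define the class by (2) and close it under substitutions as before.

Run the learner of Lemma 3.4 with $\tau=1$ and $D=d+\log_2\kappa$. In Step 5, query all of $B(Y)$ and split $Y$ into $\kappa$ parallel flats. This gives a valid claim. The rest of the analysis is unchanged.

For the lower bound, use the distinguisher of Lemma 3.5 with $\mathrm{IMQ}^p$, where $p=1/r(n)$. Only the bound on event (i) for random $\varphi$ needs a new argument.

Call $y$ *hidden* if $y\notin T$ and $B(y)$ is unanswered. By (1), a given $d$-dimensional flat has no hidden element with probability at most $(1-p)^{2^d/4}\le e^{-2\kappa^2}$. There are at most $2^{\kappa(\kappa+1)}$ flats. So, except with negligible probability, every $d$-dimensional flat has a hidden element.

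Condition on such a set of unanswered points, on the learner's coins and example points, and on all values of $\varphi$ at non-hidden elements. The queries are now fixed, and the parities of $\varphi$ on any $\kappa$ disjoint $d$-dimensional flats are independent fair bits. Each query is therefore near a valid claim with probability at most $2^{-\kappa}$. □

### 4.2 The Uniform Distribution

For Theorem 1.3 we make the target look random on the whole cube. Every large subcube must then contain keys for almost all of its own points.

**Parameters.** This construction uses its own notation. Let $a\ge4$ be a power of two, and put
$$d=4\log_2\kappa,\qquad n=ad,\qquad \Delta=a^{4d},\qquad M=12n\Delta^3.$$
We allow all pairs $(a,\kappa)$ with $2n\le\kappa$. A Hamming ball of radius $4d$ has at most $(ea/4)^{4d}\le\Delta$ points. In particular, we can index the $d$-subsets of $[n]$ by numbers at most $\Delta$. Evaluating $\varphi_z$ at $x$ followed by a counter gives a pseudorandom function
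$$x\mapsto(g_z(x),h_z(x))\in\{0,1\}\times[2\Delta^2].$$

**Bands and blocks.** *Band* $j$ consists of the points with weight between $j(d+1)$ and $j(d+1)+d$. Its points of weight $j(d+1)$ are its *bases*. A base $b$ and a $d$-subset $S$ of its zeros span a *block*, the subcube obtained by letting the coordinates in $S$ vary. The block lies in the band of $b$.

Choose keys $z^0,\dots,z^n\in\{0,1\}^\kappa$. A base $b$ of band $j$ is *active* if $h_{z^j}(b)\le\Delta$. The block $(b,S)$ is *selected* if $h_{z^j}(b)$ is the index of $S$ and no other base of that band within distance $2d$ is active. Selected blocks are disjoint.

**The concept.** On band $j$, start with the function $g_{z^j}$. Divide the $\kappa^4$ points of each selected block $(b,S)$, in lexicographic order, into $2\kappa$ *segments* of length $\kappa^3/2$. Reset the last value in each segment so that the parities of the segments spell $(z^{j+1},b)$, padded with zeros. Call the resulting function $c$. On band $j$ it is computable in time $\mathrm{poly}(\Delta)$ from $z^j$ and $z^{j+1}$.

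A base is *eligible* for a subcube $Q$ if it lies in $Q$ and has at least $d$ zeros in free coordinates. A band is *rich* for $Q$ if it has at least $M$ eligible bases. The keys are *good* if, for every $Q$ and every band rich for $Q$, one of the lexicographically first $M$ eligible bases has a selected block contained in $Q$.

Let $\mathcal F$ consist of all projections of the functions $c$ with good keys. Descriptions are padded to length $M$, which is $2^{O(n\log a/a)}$.

**Lemma 4.1** *For fixed $a$, random keys are good with probability $1-o(1)$ as $\kappa\to\infty$.*

**Proof:** First replace the functions $h_{z^j}$ by independent random functions. Fix $Q$ and a rich band. Among its first $M$ eligible bases, greedily choose $M/\Delta$ at mutual distance greater than $4d$. For each, fix a block contained in $Q$.

Each of these blocks is selected with probability at least
$$\frac1{2\Delta^2}\Bigl(1-\Delta\cdot\frac1{2\Delta}\Bigr)=\frac1{4\Delta^2}.$$
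The events depend on disjoint balls, so they are independent. None occurs with probability at most $e^{-3n}$. A union bound over the $3^n$ subcubes and at most $n+1$ bands gives failure probability $o(1)$.

For fixed $a$ we have $2^n=\kappa^{4a}$. Goodness is thus testable in time $\mathrm{poly}(\kappa)$ with oracle access to the functions, and the conclusion transfers to pseudorandom functions. □

**Lemma 4.2** *The class $\mathcal F$ is efficiently exactly learnable from equivalence and perfect membership queries.*

**Proof:** Suppose first that the free set $F$ is known. Try all values of $A$ and all parameters with $M\le s$, cutting each attempt off at its time bound. Consider the correct attempt.

For each rich band, query every block in $Q$ whose base is among the first $M$ eligible ones, and compute the parities of its segments. This gives at most $M\Delta$ candidate messages per band. By goodness, one candidate from a rich band $j$ is a true message $(z^{j+1},b)$. The point $b$ reveals the values of the fixed variables.

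Each pair of candidates from bands $j-1$ and $j$ therefore defines a predictor for band $j$. There are at most $(M\Delta)^2$ predictors. If both bands are rich, one of them is correct on the whole intersection of band $j$ with $Q$.

Otherwise some band $i\in\{j-1,j\}$ is not rich, where we regard band $-1$ as not rich. We claim that band $j$ then has at most $(M+1)\Delta$ points in $Q$. Put $m=i(d+1)-A$. A point $x\in Q$ of band $j$ has between $m$ and $m+2d+1$ ones in free coordinates.

- If $m<0$, then $x$ is within distance $2d$ of the bottom of $Q$.
- If $m>|F|-d$, then $x$ is within distance $d$ of the top of $Q$.
- Otherwise, clearing at most $2d+1$ free ones of $x$ gives an eligible base of band $i$.

Thus at most $M+1$ balls of radius $4d$ cover these points, which proves the claim.

On each band, use the first predictor consistent with the counterexamples so far, or 0 if there is none. Correct the hypothesis at all earlier counterexamples. Each band contributes at most $(M\Delta)^2+(M+1)\Delta$ counterexamples.

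To dispense with knowledge of $F$, we use the method of [7]. Maintain a set $V$ of variables known to be relevant to the target $f$, initially empty. Let $f_V$ be $f$ with all other variables set to 0. This is a projection of $c$ with free set $V$, so we can run the learner above on it.

On receiving a counterexample $x$, test whether $f(x)=f_V(x)$. If so, pass $x$ on. Otherwise, clear the bits of $x$ outside $V$ one at a time until the label changes. This finds a new relevant variable, and we restart. There are at most $n$ restarts. □

**Lemma 4.3** *For every polynomial $r\ge2$, the class $\mathcal F$ is not efficiently weakly learnable over the uniform distribution with $\mathrm{IMQ}^{p}$, where $p=1/r(n)$.*

**Proof:** Suppose that a learner, run with $\delta=1/4$, takes time at most $(ns)^C$ and has advantage at least $(ns)^{-C}$. Fix $a\ge200C\log_2a$ and let $\kappa$ grow. Put $H=\Delta^{5C}$. For large $\kappa$,
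$$(nM)^C\le H\le2^{n/10}\qquad\text{and}\qquad p\ge1/\kappa.$$

Draw the unanswered set and $H+H^3$ uniform example points in advance. Call a point *visible* if it is answered or is an example point. The *view* consists of these random choices and the labels of all visible points. It has length $\mathrm{poly}(\kappa)$. We claim that the view of $c$, for random keys, is computationally indistinguishable from the view of a random function.

In hybrid $j$, the bands below $j$ have independent uniform labels, and the other bands are as in $c$. In this hybrid $z^j$ is stored nowhere and serves only as the key of $(g_{z^j},h_{z^j})$. We may therefore replace this pair by a random function, at negligible cost.

After the replacement, condition on the selected blocks of band $j$. The labels in each segment are uniform subject to one parity constraint, and they are otherwise independent. Any $i$ given points are all example points with probability at most $((H+H^3)/2^n)^i\le2^{-i}$. So a given segment is entirely visible with probability at most
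$$(1-p/2)^{\kappa^3/2}\le e^{-\kappa^2/4}.$$
There are at most $2^n$ segments. Except with negligible probability, each has an invisible point. The visible labels of band $j$ are then uniform and independent of the other bands, as in hybrid $j+1$. There are at most $n+1$ such steps, which proves the claim.

Given a view, run the learner with $s=M$ on the first $H$ examples, answering its MQs from the view. Accept if its hypothesis has accuracy at least $1/2+1/(2H)$ on the remaining $H^3$ examples. This takes time $\mathrm{poly}(\kappa)$.

For $c$, Lemma 4.1 and Hoeffding's inequality give acceptance probability at least $3/4-o(1)$. For a random function, the test points are distinct and new to the learner with probability $1-O(H^6/2^n)$. Their labels are then independent fair bits, so the acceptance probability is $o(1)$. This contradicts the claim. □

Lemmas 4.2 and 4.3 prove Theorem 1.3.

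## 5 Concluding Remarks

If one-way functions exist, perfect, incomplete and noisy teachers remain distinct on classes closed under projections and embeddings. The theorem of Bisht, Bshouty and Khoury therefore has no analogue for random faults at any fixed inverse polynomial rate.

We do not know whether incomplete and noisy queries can be separated as in Theorem 1.1 over the uniform distribution. It would also be interesting to decide whether either separation survives closure under affine substitutions over $\mathrm{GF}(2)$. Our arguments do not extend to that setting, since an affine restriction need not preserve spare bits or blocks.
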